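\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\be}{\mathbf e}
\newcommand{\bY}{\mathbf Y}
\newcommand{\eps}{\varepsilon}
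\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title[Gray-Scott patterns and spatially uniform inputs]
{Global Approximate Control of Patterns in the Equal-Diffusion Gray-Scott System by Two Spatially Uniform Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93C20, 35K57, 35B36, 58J35}
\keywords{Gray-Scott system, spatially uniform control, nonnegative control, approximate controllability, open-loop stabilization, symmetry, Laplacian algebra}

\begin{document}

\begin{abstract}
We study the Gray-Scott system with equal diffusion coefficients and Neumann boundary conditions, controlled only by an extra removal rate of the autocatalyst and an extra feed of the substrate. Both inputs are nonnegative and depend on time alone. Let the domain be smooth and bounded, of dimension two or three, with no line segment in its boundary. We prove that every nonconstant nonnegative continuous state containing some autocatalyst can be steered, in any positive time, arbitrarily close to every nonnegative continuous state that has its symmetries. Neither input can be dropped. A single control can serve a compact set of such initial states and approximate any continuous equivariant assignment of targets. If the domain has no symmetry, then for each steady state one open-loop control makes all these solutions converge to it faster than any exponential, outside a set of times of arbitrarily small measure. On an arbitrary smooth bounded domain, we characterize the attainable targets by an algebra of functions. The controls are large, and we do not estimate their size.
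\end{abstract}

\maketitle

\section{Introduction}
Chemical species that react and diffuse can organize themselves into spots, stripes and other patterns. An experimenter who wants one particular pattern has few means of action. The simplest of them, such as the feed or the overall illumination of the reactor, act identically at every point. Experiments show that varying such a global parameter in time can nevertheless create and select patterns \cite{POS97,Kim01}. In this article, we determine which patterns can be approximated in this way in the Gray-Scott system with equal diffusion coefficients.

\subsection{The Gray-Scott system and its steady states}
The Gray-Scott model \cite{GS84} describes the reaction $2U+V\to3U$ in an open reactor. Let $\Om\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $A,B>0$. As in \cite{PB26}, both diffusion coefficients equal $1$. The concentrations $u$ of the autocatalyst and $v$ of the substrate then satisfy
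\begin{equation}\label{eq:free}
\partial_tu=\Delta u+u^2v-Au,\qquad \partial_tv=\Delta v-u^2v+B(1-v)
\end{equation}
in $\Om$, with $\partial_\nu u=\partial_\nu v=0$ on $\partial\Om$. We write $Y=(u,v)$ and take $C_+:=C(\overline\Om;[0,\infty)^2)$ as state space. A steady state is a time-independent classical solution $\overline Y$. By the maximum principle, applied first to the second equation, every steady state belongs to $C_+$.

\subsection{The control problem}
We allow ourselves to remove $U$ faster and to feed more $V$, uniformly in space:
\begin{equation}\label{eq:GS}
\begin{cases}
\partial_tu=\Delta u+u^2v-(A+a(t))u,&\text{in }(0,\infty)\times\Om,\\
\partial_tv=\Delta v-u^2v+B(1-v)+b(t),&\text{in }(0,\infty)\times\Om,\\
\partial_\nu u=\partial_\nu v=0,&\text{on }(0,\infty)\times\partial\Om,\\
Y(0)=Y_0=(u_0,v_0)\in C_+.
\end{cases}
\end{equation}
A \emph{control} is a pair $(a,b)$ of nonnegative, piecewise $C^1$ functions of time. The solution stays nonnegative, and it is global because $w=u+v$ satisfies $\partial_tw\le\Delta w+B+b$. Constant states stay constant, and $u$ stays zero if $u_0\equiv0$. We therefore consider initial states in
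\[
\cY:=\{Y_0\in C_+:\ Y_0\text{ is not constant and }u_0\not\equiv0\}.
\]

\begin{definition}
Let $\cK\subset\cY$ be compact. A continuous map $\Theta:\cK\to C_+$ is \emph{attainable at time $T$} if, for every $\eps>0$, there is one control such that
\[
\norm{Y(T)-\Theta(Y_0)}_{L^\infty(\Om)}<\eps\qquad\text{for all }Y_0\in\cK.
\]
\end{definition}

Let $G$ be the group of Euclidean isometries that map $\Om$ onto itself. By uniqueness, a uniform control cannot break a symmetry. Our main result says that there is no other obstruction, under the hypothesis
\begin{equation}\label{eq:H}
d\in\{2,3\}\quad\text{and}\quad\partial\Om\text{ contains no line segment}.\tag{H}
\end{equation}
The second condition holds, for instance, if $\partial\Om$ is real analytic or $\Om$ is strictly convex.

\begin{theorem}[Global approximate controllability]\label{thm:main}
Assume \eqref{eq:H}. Let $T>0$ and let $\cK\subset\cY$ be compact. A continuous map $\Theta:\cK\to C_+$ is attainable at time $T$ if and only if
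\begin{equation}\label{eq:equiv}
\Theta(Y_0\circ\iota)=\Theta(Y_0)\circ\iota\qquad\text{whenever }\iota\in G\text{ and }Y_0,\ Y_0\circ\iota\in\cK.
\end{equation}
In particular, the closure of the set of states reachable at time $T$ from one $Y_0\in\cY$ is
\[
\{Y_1\in C_+:\ Y_1\circ\iota=Y_1\text{ for every }\iota\in G\text{ with }Y_0\circ\iota=Y_0\}.
\]
If $G$ is trivial, this is all of $C_+$.
\end{theorem}

Since one control can serve many initial states, no measurement is needed to drive the system toward a steady state, even an unstable one.

\begin{theorem}[Global stabilization without feedback, outside short bursts]\label{thm:stab}
Assume \eqref{eq:H}, and let $\overline Y$ be a $G$-invariant steady state (any steady state if $G$ is trivial). For every $\eps>0$, there are a set $I\subset[0,\infty)$ of measure at most $\eps$ and one control, vanishing outside $I$, such that
\[
\lim_{t\to\infty,\ t\notin I}e^{\gamma t}\norm{Y(t)-\overline Y}_{L^\infty(\Om)}=0
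\qquad\text{for all }Y_0\in\cY\text{ and all }\gamma>0.
\]
\end{theorem}

During the bursts $I$ the state moves far from $\overline Y$, so Theorem~\ref{thm:stab} does not assert Lyapunov stability.

Our starting point is the work of Patel and Biswas \cite{PB26}. Extending \cite{BW03}, they stabilize every steady state of \eqref{eq:free} other than $(0,1)$, at any rate, by a finite-dimensional feedback. Their result is local, their control may change sign, and the shapes of their actuators are computed from the steady state. For reversible reactions, Le Balc'h \cite{LB20} proves local exact controllability to constant states by localized controls. Ruiz-Balet and Zuazua \cite{RZ} reach stationary patterns of scalar equations in large time by regulating the diffusion coefficient together with boundary controls.

Global results with finitely many scalar inputs are mostly based on the saturation method of Agrachev and Sarychev \cite{AS05}. For parabolic equations on tori, see Nersesyan \cite{Ner19} for additive controls and Duca, Pozzoli and Urbani \cite{DPU24} for multiplicative ones. In those works, the spatial structure comes from nonconstant control profiles, and the inputs take both signs. A constant profile is used by Boulard \cite{Bou26}, who obtains approximate controllability and rapid stabilization of the linear Dirichlet heat equation on generic domains. That mechanism is absent under Neumann conditions, since every nonconstant eigenfunction then has mean zero. We know of no earlier description of the patterns that a nonlinear reaction--diffusion system can approach under spatially uniform inputs.

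\subsection{Families of solutions and abstract formulation}
Fix a compact set $\cK\subset\cY$ and put $X:=\cK\times\overline\Om$. As in ensemble control \cite{AS19}, we treat all the solutions produced by one control as a single function $\bY(t)\in C(X)^2$, with initial value $\bY_0(k,x):=k(x)$. A target $\Theta$ is likewise an element of $C(X)^2$. The Neumann heat semigroup $P_t$ acts on $C(X)$ in the variable $x$.

A \emph{heat algebra} is a closed subalgebra of $C(X)$ that contains the constants and is invariant under $P_t$. Let $\cA(Z)$ be the smallest heat algebra containing the components of $Z$, and put $\cA:=\cA(\bY_0)$.

\begin{theorem}[Arbitrary smooth domains]\label{thm:algebra}
Let $d\ge1$ and $T>0$, without assuming \eqref{eq:H}. A continuous map $\Theta:\cK\to C_+$ is attainable at time $T$ if and only if $\Theta\in\cA^2$.
\end{theorem}

The proof carries the initial heterogeneity as a small deviation from a large uniform state. Fast closed excursions of that uniform state act on the deviation by pointwise maps of the plane. Alternating these maps with diffusion, we compute derivatives of the deviation with one component while the other serves as a memory. Theorem~\ref{thm:main} then follows from a rigidity property of heat algebras.

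Several ideas are borrowed. The use of closed excursions is Coron's return method \cite{Cor07}, and the Lie group argument in Lemma~\ref{lem:loops} goes back to Jurdjevic and Sussmann \cite{JS72}. Producing $|\nabla g|^2$ by conjugating a short free evolution is an idea of Duca and Nersesyan \cite{DN21}, adapted to heat equations in \cite{DPU24}. The forms $\Gamma_n$ below are the iterated gradients of Bakry and \'Emery \cite{BE85}. Heat algebras are analogues of the Laplacian algebras of Mendes and Radeschi \cite{MR19}. Lemma~\ref{lem:poly} parallels the averaging argument of Lytchak and Radeschi \cite{LR18} on spheres, and the full-rank case of Lemma~\ref{lem:orbit} is close to \cite[Theorem~B]{MR19}.

\subsection{Organization of the paper}
Section~\ref{sec:functional} collects preliminary facts. Section~\ref{sec:ops} constructs the basic operations on deviations. Section~\ref{sec:attain} proves Theorem~\ref{thm:algebra}, and Section~\ref{sec:rigid} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:stab} and further consequences are in Section~\ref{sec:remarks}, and Section~\ref{sec:conclusion} lists what remains open.

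\section{Functional setting and notation}\label{sec:functional}
We write $\norm{\cdot}$ for the supremum norm and call the sets $\{k\}\times\overline\Om$ \emph{fibers}. All parabolic equations carry Neumann conditions. An element of $C(X)^2$ is \emph{reachable at time $t$} if it equals $\bY(t)$ for some control.

The semigroup $P_t$ is strongly continuous and contractive on $C(X)$, and $t\mapsto P_tf$ is analytic for $t>0$. Its kernel satisfies the Gaussian bounds (see \cite{GSC11})
\begin{equation}\label{eq:gauss}
c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t},\qquad x,y\in\overline\Om,\quad 0<t\le1.
\end{equation}
Let $\cS$ be the algebra of those $f\in C(\cK;C^\infty(\overline\Om))$ that are real analytic in $\Om$ on every fiber. It contains $P_tC(X)$ for $t>0$. We put $\Gamma_0(f,h)=fh$ and $\Gamma_n(f,h)=\langle\nabla^nf,\nabla^nh\rangle$, so that
\begin{equation}\label{eq:Gamma}
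2\Gamma_{n+1}(f,h)=\Delta\Gamma_n(f,h)-\Gamma_n(\Delta f,h)-\Gamma_n(f,\Delta h).
\end{equation}

\begin{lemma}\label{lem:fast}
Let $F_n(s,\cdot)$ be polynomial maps of $\R^2$ of degree at most $3$, whose coefficients are bounded and converge uniformly in $s$ to those of $F(s,\cdot)$. Let $Z\in C([0,S];C(X)^2)$ solve $\partial_sZ=F(s,Z)$. If $\eps_n\to0^+$ and $Z_n(0)\to Z(0)$, then the solutions of $\partial_sZ_n=\eps_n\Delta Z_n+F_n(s,Z_n)$ converge to $Z$ in $C([0,S];C(X)^2)$.
\end{lemma}
\begin{proof}
As $t\to0$, $P_t\to I$ uniformly on compact subsets of $C(X)$. Hence $Z$ satisfies the Duhamel formula for $Z_n$ up to an error $o(1)$, and Gronwall's inequality applies.
\end{proof}

For example, apply the control $(a_0/\theta,c/\theta)$ for a time $\theta\to0$. By Lemma~\ref{lem:fast}, the \emph{pulse}
\begin{equation}\label{eq:pulse}
(u,v)\longmapsto(\lambda u,v+c),\qquad 0<\lambda=e^{-a_0}\le1,\quad c\ge0,
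\end{equation}
can be performed in an arbitrarily short time and with an arbitrarily small error.

Given a heat algebra, write $y\sim y'$ if all its elements take equal values at $y$ and $y'$. By the Stone--Weierstrass theorem, the algebra consists of all continuous functions that are constant on the classes of $\sim$. To compare two fibers $k,k'$, possibly equal, let $\cO$ be the disjoint union of two copies of $\Om$, one for each. Let $\cA_\cO\subset C(\overline\cO)$ be the uniform closure of the restrictions of the algebra to $\overline\cO$. Let $\cH$ be its closure in $L^2(\cO)$, and let $E$ be the orthogonal projection onto $\cH$.

\begin{lemma}\label{lem:E}
The projection $E$ is a conditional expectation, commutes with $P_t$, and maps $C(\overline\cO)$ into $\cA_\cO$. In particular, $\cH\cap C(\overline\cO)=\cA_\cO$.
\end{lemma}
\begin{proof}
The space $\cH$ is the $L^2$ space of the $\sigma$-algebra generated by $\cA_\cO$. It is invariant under the self-adjoint operator $P_t$, so $EP_t=P_tE$. Since $P_t$ is bounded from $L^2$ to $C(\overline\cO)$, we have $P_t\cH\subset\cA_\cO$. For continuous $f$, $P_tEf=EP_tf\to Ef$ in $L^\infty$ as $t\to0$.
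\end{proof}

\begin{lemma}[Conservation of the algebra]\label{lem:conserve}
Let $\zeta\in C([0,T];C(X)^2)$ solve $\partial_t\zeta=\Delta\zeta+N(t,\zeta)$, where $N(t,\cdot)$ is a polynomial map of degree at most $3$ whose coefficients are bounded functions of $t$ alone. Then $\cA(\zeta(T))=\cA(\zeta(0))$.
\end{lemma}
\begin{proof}
Picard iteration stays in $\cA(\zeta(0))^2$, which gives one inclusion. For the other, take the projection $E$ associated with $\cA(\zeta(T))$ and any two fibers. The function $\eta=\zeta-E\zeta$ vanishes at time $T$, and
\[
\partial_t\eta-\Delta\eta=(I-E)\big(N(t,\zeta)-N(t,E\zeta)\big).
\]
Thus $\norm{\partial_t\eta-\Delta\eta}_{L^2}\le C\norm{\eta}_{L^2}$. By backward uniqueness \cite{BT73}, a solution of this inequality that vanishes at time $T$ vanishes identically. Hence $\zeta(0)$ is constant on the classes of $\cA(\zeta(T))$.
\end{proof}

The functions that are constant on a given fiber form a heat algebra. Consequently, nonconstant states stay nonconstant, and $\cY$ is invariant under \eqref{eq:GS}.

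\section{Operations on deviations from a large uniform state}\label{sec:ops}
At large concentrations and on short time scales, \eqref{eq:GS} reduces to the kinetic system
\begin{equation}\label{eq:kin}
\dot u=u^2v-\hat a(s)u,\qquad \dot v=-u^2v+\hat b(s).
\end{equation}
Here $\hat a,\hat b$ are piecewise $C^1$ and bounded below by a positive constant. Put $\be=(1,1)$. A \emph{loop of ratio $\Lambda>0$} is such a pair on an interval $[0,S]$ whose flow map $\phi$ sends $\be$ to $\Lambda\be$. Its \emph{return map} is $\Phi(\xi)=\Lambda^{-1}\phi(\be+\xi)-\be$. The system \eqref{eq:kin} is invariant under
\[
(Y,s,\hat a,\hat b)\longmapsto(\Lambda Y,\Lambda^{-2}s,\Lambda^2\hat a,\Lambda^3\hat b).
\]
Loops can therefore be concatenated, so that ratios multiply and return maps compose.

\begin{lemma}\label{lem:loops}
Let $\Lambda>0$, let $L$ be a $2\times2$ matrix with $\det L>0$, and let $Q:\R^2\to\R^2$ be a homogeneous quadratic map. There is a loop of ratio $\Lambda$ with $\Phi(\xi)=L\xi+Q(\xi)+O(|\xi|^3)$.
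\end{lemma}
\begin{proof}
Let $\sigma(r)\in[-\frac12,\frac12]$ be piecewise constant. Put
\[
\frac{dm}{dr}=\sigma m,\quad m(0)=1,\qquad dr=m^2ds,\qquad \hat a=(1-\sigma)m^2,\quad \hat b=(1+\sigma)m^3.
\]
Writing $(u,v)=m(\be+\xi)$ with $\xi=(x,y)$, we find that $\xi$ follows, in the time $r$, the vector field $F-\sigma y\partial_y$. Here $F=F_++F_0+F_-$, with
\[
F_+=y(1+x)^2\partial_x,\qquad F_0=(x+x^2)\partial_x-y(1+x)^2\partial_y,\qquad F_-=-(2x+x^2)\partial_y.
\]
All these fields vanish at $0$, so every $\sigma$ defines a loop.

The fields $F_+,F_0,F_-$ are eigenvectors of $[y\partial_y,\cdot\,]$ with eigenvalues $1,0,-1$. They therefore lie in the Lie algebra generated by $F$ and $y\partial_y$. Their linear parts and $y\partial_y$ span $\mathfrak{gl}_2$, and
\[
[F_+,F_-]-2F_0=3x^2\partial_x-2xy\,\partial_y+O(|\xi|^3).
\]
The quadratic vector fields are the sum of two non-isomorphic irreducible $\mathfrak{sl}_2$-modules: the divergence-free fields, and the fields $l(\xi)\xi$ with $l$ linear. The displayed field lies in neither. Hence $F$ and $y\partial_y$ generate the Lie algebra of the connected group $\mathfrak J$ of orientation-preserving $2$-jets fixing $0$.

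Let $\mathfrak S\subset\mathfrak J$ be the semigroup of $2$-jets of these return maps. It has nonempty interior, by the accessibility theorem for bracket-generating families \cite{Kre74}. The linear part
\[
J=\begin{pmatrix}1&1\\-2&-1\end{pmatrix}
\]
of $F$ has eigenvalues $\pm i$. There are no quadratic resonances, so the flow of $F$ is periodic in $\mathfrak J$. Thus $\overline{\mathfrak S}$ contains the flows of $\pm F$ and, by the Lie--Trotter formula, those of $\pm y\partial_y$. So $\mathfrak S$ is dense. For any $j\in\mathfrak J$, the open set $j(\operatorname{int}\mathfrak S)^{-1}$ meets $\mathfrak S$, and therefore $\mathfrak S=\mathfrak J$.

These loops have ratio $\exp\int\sigma\,dr=1/\det D\Phi(0)$. To adjust the ratio, note that every smooth path in $(0,\infty)^2$, traversed slowly enough, solves \eqref{eq:kin} with positive $\hat a,\hat b$. Go from $\be$ to $(1,c)$, rest there for a time $s$, and return to $\be$. This loop has ratio $1$, and $\det D\Phi(0)$ is a constant times $e^{(c-1)s}$. Combining $c=2$ and $c=\frac12$, we obtain a loop of ratio $1$ with determinant $\Lambda\det L$. Follow it by the loop of the first kind that corrects the $2$-jet to $L+Q$. That loop has determinant $1/\Lambda$, hence ratio $\Lambda$.
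\end{proof}

Fix a loop, and let $\hat Y=(\hat u,\hat v)$ be its trajectory from $\be$. For large $M$, the functions
\[
a(t)=M^2\hat a(M^2t)-A,\qquad b(t)=M^3\hat b(M^2t)+B\big(M\hat v(M^2t)-1\big)
\]
form a control on $[0,h]$, where $h=S/M^2$. It takes the state $M(\be+\xi)$, with $\xi\in C(X)^2$ small, to a state that we write as $\Lambda M(\be+\cT_M\xi)$.

\begin{lemma}\label{lem:transit}
There are uniformly bounded quadratic maps $Q_M$ on $C(X)^2$ such that, for small $\norm\xi$ and large $M$,
\begin{align}
\norm{\cT_M\xi-LP_h\xi-Q_M(\xi)}&\le C\big(\norm\xi^2+M^{-2}\big)\norm\xi,\label{eq:T1}\\
\norm{D\cT_M(\xi)-LP_h}&\le C\big(\norm\xi+M^{-2}\big).\label{eq:T2}
\end{align}
For fixed $\xi$, we have $Q_M(\xi)\to Q(\xi)$ and $\cT_M\xi\to\Phi(\xi)$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Let $R(s)$ be the fundamental matrix of the linearization of \eqref{eq:kin} along $\hat Y$, so that $R(S)=\Lambda L$. Write $Y=M(\hat Y+R\zeta)$ and $s=M^2t$. Since the diffusion coefficients are equal,
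\begin{equation}\label{eq:zeta}
\partial_s\zeta=M^{-2}\Delta\zeta+M^{-2}N_1(s,\zeta)+N_2(s,\zeta)+N_3(s,\zeta),\qquad\zeta(0)=\xi,
\end{equation}
where $N_i$ is homogeneous of degree $i$, with bounded coefficients independent of $M$. We have $\cT_M\xi=L\zeta(S)$. Duhamel's formula, for \eqref{eq:zeta} and for its linearization, gives the two estimates with
\[
Q_M(\xi)=L\int_0^SP_{(S-s)/M^2}\,N_2\big(s,P_{s/M^2}\xi\big)\,ds.
\]
Deleting the terms in $M^{-2}$ from \eqref{eq:zeta} yields $\Phi$ and $Q$. The limits follow from strong continuity and Lemma~\ref{lem:fast}.
\end{proof}

Fix a \emph{contracting loop} with $(\Lambda,L)=(2,\frac1{16}I)$ and an \emph{expanding loop} with $(\Lambda,L)=(2,16I)$. Starting from $M(\be+\delta Z)$, apply any number of contracting loops, followed by any number of expanding ones. Write the state after $j$ loops as $M_j(\be+\delta_jZ_j)$, where $M_j=2^jM$ and $\delta_{j+1}=16^{\mp1}\delta_j$. By \eqref{eq:T1},
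\[
\norm{Z_{j+1}-P_{h_j}Z_j}\le C\big(\delta_j\norm{Z_j}+M_j^{-2}\big)\norm{Z_j},\qquad h_j\le CM_j^{-2}.
\]
Let $\delta^*=\max_j\delta_j$. If $\delta^*\norm Z$ and $1/M$ are small, summing the geometric series gives
\begin{equation}\label{eq:iter}
\norm{Z_j-P_{\tau_j}Z}\le C\big(\delta^*\norm Z+M^{-2}\big)\norm Z,\qquad\tau_j\le CM^{-2}.
\end{equation}
Here $\tau_j$ is the elapsed time, and $C$ does not depend on the numbers of loops.

\begin{definition}\label{def:R}
Let $\cR(t)$ be the set of $Z\in C(X)^2$ for which there are states $M_n(\be+\delta_nZ_n)$, reachable at times $t_n$, with $t_n\to t$, $M_n\to\infty$, $\delta_n\to0^+$ and $Z_n\to Z$.
\end{definition}

By a diagonal argument, $\{(t,Z):Z\in\cR(t)\}$ is closed. By \eqref{eq:iter}, we may require in Definition~\ref{def:R} that $\delta_nM_n^2\to0$, by adding many contracting loops. We may instead require that $\delta_nM_n^2\to\infty$, by adding many contracting loops and equally many expanding ones.

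\begin{proposition}\label{prop:ops}
Let $Z=(f,g)\in\cR(t)$. Then:
\begin{enumerate}
\item[(a)] $LZ+c\in\cR(t)$ for every matrix $L$ with $\det L\ge0$ and every $c\in\R^2$;
\item[(b)] $P_\tau Z\in\cR(t+\tau)$ for every $\tau>0$;
\item[(c)] the shears $(f,g+\phi(f))$ and $(f+\phi(g),g)$ lie in $\cR(t)$ for every $\phi\in C(\R)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We omit the index $n$ of Definition~\ref{def:R}.

(a) Lemma~\ref{lem:loops} and \eqref{eq:T1} give $LZ\in\cR(t)$ if $\det L>0$, and closedness gives the case $\det L=0$. For real $\theta$, the identity
\[
M(\be+\delta Z)=M(1-\theta\delta)\Big(\be+\delta\,\frac{Z+\theta\be}{1-\theta\delta}\Big)
\]
gives translations along $\be$. Conjugating by rotations gives all translations.

(b) Arrange that $\delta M^2\to0$, and apply $a=M^2-A$, $b=M^3+B(M-1)$ for a time $\tau$. The deviation satisfies
\[
\partial_tZ=\Delta Z+J_MZ+O(\delta M^2),\qquad J_M=M^2J-\operatorname{diag}(0,B),
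\]
as long as it stays bounded. Since $e^{sJ}$ is periodic, Gronwall's inequality bounds $e^{sJ_M}$ for $|s|\le\tau$, uniformly in $M$. Along a subsequence, $e^{\tau J_M}\to L$ with $\det L>0$. Hence $LP_\tau Z\in\cR(t+\tau)$, and (a) removes $L$.

(c) Suppose first that $\max f<1$. Arrange that $\delta M^2\to\infty$, and repeat $\lfloor1/\delta\rfloor$ times a loop with $\Lambda=1$, $L=I$ and $Q(x,y)=(x^2,0)$. This takes a time $o(1)$. By \eqref{eq:T1}, as long as the successive deviations stay bounded, they satisfy $Z_{j+1}=P_hZ_j+\delta Q_M(Z_j)+o(\delta)$. Thus
\[
Z_j=P_{jh}Z_0+\delta\sum_{i<j}P_{(j-1-i)h}Q_M(Z_i)+o(1).
\]
The solution $z(r)=(f/(1-rf),g)$ of $z'=Q(z)$ has compact range for $0\le r\le1$. The values $z(j\delta)$ therefore satisfy the same identity. The discrete Gronwall inequality gives $z(1)\in\cR(t)$.

Applying this to $(f+1,g)$ shows that $(-1/f,g)\in\cR(t)$ whenever $f<0$. Conjugating by $-I$ gives the same when $f>0$. Now let $f$ be arbitrary, $K>\norm f$ and $c\in\R$. The chain
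\[
(f,g)\to\Big(\frac{-1}{f+K},\,g\Big)\to\Big(\frac{-1}{f+K},\,g+\frac c{f+K}\Big)\to\Big(f,\,g+\frac c{f+K}\Big)
\]
stays in $\cR(t)$. The functions $1/(y+K)$ span a dense subspace of $C([-\norm f,\norm f])$, because a measure annihilating them has vanishing moments. This gives the first shear, and a rotation gives the second.
\end{proof}

The next result shows that we can enter this regime without losing any information about the initial state.

\begin{proposition}\label{prop:enter}
For every $t>0$, there is $Z\in\cR(t)\cap\cS^2$ with $\cA(Z)=\cA$.
\end{proposition}
\begin{proof}
After a short uncontrolled evolution, $u$ has a positive lower bound on $X$. Restart the clock, and apply $a=0$, $b=c$ on $[0,\tau]$, with $\tau$ small and then $c$ large. The sum $w=u+v$ satisfies $|\partial_tw-\Delta w-c|\le C(1+w)$. Hence $w=c\tau(1+O(\tau))$ on $[\tau-\tau^2,\tau]\times X$. Let $\underline w$ be its minimum there. On this interval, $u$ has a positive lower bound independent of $c$, and
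\[
\partial_tu\ge\Delta u+u^2(\underline w-u)-Au.
\]
Comparison with the corresponding ordinary differential equation gives $u(\tau)\ge(1-\tau)\underline w$ for large $c$. So the state is $c\tau((1,0)+O(\tau))$. A pulse \eqref{eq:pulse} now leads to a state $M(\be+\xi)$ with $M=c\tau$ large and $\norm\xi$ small. By Lemma~\ref{lem:conserve}, $\cA(\xi)=\cA$.

Repeat the contracting loop indefinitely. The loops accumulate at a finite time $t_\infty$, and our choices can be made so that $t_\infty<t$. During the loop of index $j\ge0$, put $\tilde\zeta=16^j\zeta$, with $\zeta$ as in \eqref{eq:zeta}. Then $\tilde\zeta$ is continuous in time, and it is bounded by \eqref{eq:iter}. In the original time variable,
\[
\partial_t\tilde\zeta=\Delta\tilde\zeta+N_1(s,\tilde\zeta)+M^24^{-j}N_2(s,\tilde\zeta)+M^264^{-j}N_3(s,\tilde\zeta).
\]
The coefficients are bounded up to $t_\infty$. By Duhamel's formula, $\tilde\zeta$ has a limit $Z_\infty$ at $t_\infty$, and $Z_\infty\in\cR(t_\infty)$. Take $Z=P_{t-t_\infty}Z_\infty$. Lemma~\ref{lem:conserve} gives $\cA(Z)=\cA(Z_\infty)=\cA(\xi)$.
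\end{proof}

\section{The attainable states}\label{sec:attain}
We first prove that $\cA^2\subset\cR(t)$. The difficulty is that there are only two components and both diffuse. We shall encode all functions computed so far in one integer-valued function, which a short diffusion changes appreciably only on a set of small measure.

Let $\cM$ be the space of bounded functions $f$ on $X$ such that $k\mapsto f(k,\cdot)$ is continuous into $L^1(\Om)$. We say that $f_n\to f$ \emph{in measure} if
\[
\sup_{k\in\cK}\int_\Om\min\{1,|f_n-f|\}\,dx\to0,
\]
and \emph{boundedly} if the $f_n$ are also uniformly bounded. For $\tau>0$, $P_\tau$ maps $\cM$ into $\cS$ and turns bounded convergence into uniform convergence. Moreover, $P_\tau f\to f$ boundedly as $\tau\to0$. Define
\[
\hR(t):=\{Z\in\cM^2:\ P_\tau Z\in\cR(t+\tau)\text{ for all }\tau>0\}.
\]
The continuous elements of $\hR(t)$ are exactly those of $\cR(t)$. The set $\hR(t)$ is closed under bounded convergence, jointly with $t$. Approximating $Z$ by $P_\tau Z$, we see that Proposition~\ref{prop:ops} also holds for $\hR$. In particular, if $z$ is a component of an element of $\hR(t)$, the chain $(z,0)\to(z,\phi(z))\to(\phi(z),0)$ shows that
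\begin{equation}\label{eq:phi}
(\phi(z),0)\in\hR(t)\qquad\text{for all }\phi\in C(\R).
\end{equation}

Call $g\in\cS$ \emph{active} if it is nonconstant on every fiber. By analyticity, its level sets are then null on every fiber. By Dini's theorem, the measures of their neighborhoods $\{|g-c|<\eta\}$ tend to zero uniformly in $k$. Hence $\lfloor g/\delta\rfloor$ is a bounded limit of continuous functions of $g$, for every $\delta>0$.

\begin{lemma}\label{lem:dither}
Let $f,g\in\cS$ and $\delta>0$. Suppose that, on every fiber, $g$ is nonconstant or $\osc f>2\delta$. Then $f+\delta\sin(Ng)$ is active for all large $N$.
\end{lemma}
\begin{proof}
Otherwise, along a sequence $N\to\infty$, this function is constant on fibers $k_N\to k$. Then $\osc f(k,\cdot)\le2\delta$, so $g(k,\cdot)$ is nonconstant on every ball in $\Om$. Choose a ball on which $\osc f(k,\cdot)<\delta$. For large $N$, $\sin(Ng(k_N,\cdot))$ takes both values $\pm1$ on this ball, a contradiction.
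\end{proof}

A tuple $F=(f_1,\dots,f_n)\in C(X)^n$ is \emph{stored at time $t$} if $(\phi(F),0)\in\hR(t)$ for all $\phi\in C(\R^n)$. This property passes to uniform limits, and continuous functions of $F$ may be appended to $F$. A stored tuple is \emph{good} if $F\in\cS^n$ and $f_1$ is active.

\begin{lemma}[Memory]\label{lem:memory}
The following hold at any time $t$.
\begin{enumerate}
\item[(a)] If $(g,f)\in\hR(t)\cap\cS^2$ and $g$ is active, then $(g,f)$ is good.
\item[(b)] Let $F$ be good. For every small $\delta>0$, there is an integer-valued $\ell\in\cM$, called a \emph{label}, that determines each $f_j$ up to an error $2\delta$. On no fiber is $\ell$ constant almost everywhere, and
\[
(\ell+\phi(F),\psi(F))\in\hR(t),\qquad(\phi(F),\psi(F))\in\hR(t)\qquad\text{for all }\phi,\psi\in C(\R^n).
\]
\item[(c)] Let $F$ be good and $h\in C(X)$. Suppose that, for every label $\ell$ and every $s>0$, the function $\ell+sh$ is a limit in measure of functions $z_i$ with $(z_i,0)\in\hR(t_i)$ and $t_i\to t$. Then $(F,h)$ is stored at time $t$.
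\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $K>2\norm f$ and $z=f+K\lfloor g/\delta\rfloor$. Shears and a bounded limit give $(g,z)\in\hR(t)$. The pair $(\delta\lfloor g/\delta\rfloor,f)$ is a continuous function of $z$. Use \eqref{eq:phi} and let $\delta\to0$.

(b) By Lemma~\ref{lem:dither}, the functions $f_j'=f_j+\delta\sin(Nf_1)$ are active for large $N$. Let $\ell$ enumerate the finitely many values of $(\lfloor f_j'/\delta\rfloor)_{j\le n}$. Then $\ell$ determines each $f_j$ up to $2\delta$. If $4\delta<\min_k\osc f_1(k,\cdot)$, it cannot be constant almost everywhere on a fiber. It is a bounded limit of continuous functions of $F$, so $(\ell,0)\in\hR(t)$.

Let $\phi_0,\psi_0$ be real functions on the range of $\ell$. If $\psi_0$ is injective, two shears give
\[
(\ell,0)\to(\ell,\psi_0(\ell))\to(\phi_0(\ell),\psi_0(\ell)).
\]
By closedness, the last pair lies in $\hR(t)$ for every $\psi_0$. Letting $\delta\to0$ gives $(\phi(F),\psi(F))\in\hR(t)$ for all continuous $\phi,\psi$. One more bounded limit allows us to add any label to the first component.

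(c) By \eqref{eq:phi} and bounded convergence, $(\chi(\ell+sh),0)\in\hR(t)$ for every bounded continuous $\chi$. If $s\norm h<1/3$, the pair $(\ell,h)$ is a continuous function of $\ell+sh$. Since labels determine $F$ with arbitrary accuracy, $(F,h)$ is stored.
\end{proof}

\begin{lemma}\label{lem:lap}
If $F$ is good at time $t$ and $g$ is one of its entries, then $(F,\Delta g)$ is good at time $t$.
\end{lemma}
\begin{proof}
For $g\in\cS$, interior regularity gives $P_\tau g=g+\tau\Delta g+O(\tau^2)$ in $C^1$ on compact subsets of $\Om$, uniformly in $k$. Let $s\in\R$ and $K=s/(2\tau)$.

\emph{Step 1.} Let $(f,g)$ be any element of $\hR(t)$ with $g\in\cS$. A shear, a diffusion and the inverse shear give
\[
\big(P_\tau f+K[P_\tau(g^2)-(P_\tau g)^2],\ P_\tau g\big)\in\hR(t+\tau).
\]
The bracket equals $2\tau|\nabla g|^2+O(\tau^2)$ locally in $\Om$. It is nonnegative and at most $\int p_\tau(x,y)(g(y)-g(x))^2dy\le C\tau$ everywhere, by \eqref{eq:gauss}. Letting $\tau\to0$, we obtain
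\begin{equation}\label{eq:move}
(f,g)\in\hR(t),\quad g\in\cS\quad\Longrightarrow\quad(f+s|\nabla g|^2,g)\in\hR(t).
\end{equation}

\emph{Step 2.} Now let $g$ be an entry of $F$ and let $\ell$ be a label. By \eqref{eq:move} and Lemma~\ref{lem:memory}, $|\nabla g|^2$ can be appended to $F$. Next, apply $P_\tau$ to $(\ell+K|\nabla g|^2,g)$, and use \eqref{eq:move} with the coefficient $-K$. This gives $(z_\tau,0)\in\hR(t+\tau)$, where
\[
z_\tau=P_\tau\ell+K\big(P_\tau|\nabla g|^2-|\nabla P_\tau g|^2\big).
\]
By \eqref{eq:Gamma}, $z_\tau\to\ell+s|\nabla^2g|^2$ in measure. So $|\nabla^2g|^2$ can be appended as well. By polarization and induction, we can append every \emph{word} in $g$, meaning every linear combination of expressions built from $g$ with $\Gamma_1$ and $\Gamma_2$.

\emph{Step 3.} Put $W_m[g]=\tr\big((\nabla^2g)^m\big)$. Then $W_2=\Gamma_2(g,g)$ is a word. Since $\nabla^2(\frac12|\nabla g|^2)=(\nabla^2g)^2+(\nabla g\cdot\nabla)\nabla^2g$, we have
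\[
mW_{m+1}[g]=\frac{d}{d\eps}\Big|_{\eps=0}W_m\big[g+\tfrac\eps2\Gamma_1(g,g)\big]-\Gamma_1\big(g,W_m[g]\big).
\]
Thus $W_m$ is a word for every $m\ge2$. By the Stone--Weierstrass theorem, the function $y\mapsto y$ is a uniform limit, on any compact interval, of linear combinations of the powers $y^m$ with $m\ge2$. Apply this to the eigenvalues of $\nabla^2g$. It follows that $\Delta g$ is a uniform limit of words.
\end{proof}

\begin{proposition}\label{prop:all}
For every $t>0$, we have $\cA^2\subset\cR(t)$. Moreover, $\cA$ contains an active function.
\end{proposition}
\begin{proof}
Let $F$ be good at time $t$, let $g$ be one of its entries, and let $\sigma>0$. We claim that $(F,P_\sigma g)$ is good at time $t$. If $\ell$ is a label, then $P_\tau\ell$ is active, since $P_\tau$ is injective. By Lemma~\ref{lem:memory}, $(P_\tau\ell,P_\tau g)$ is good at time $t+\tau$. By Lemma~\ref{lem:lap}, we may append any finite number of the functions $\Delta^jP_\tau g$, $j\ge0$.

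The closed span of these functions contains $P_\sigma g$. Indeed, if a measure $\mu$ on $X$ annihilates them, the analytic function $r\mapsto\int P_rg\,d\mu$ vanishes to infinite order at $r=\tau$. Hence $(P_\tau\ell+sP_\sigma g,0)\in\hR(t+\tau)$. Letting $\tau\to0$ in Lemma~\ref{lem:memory}(c) proves the claim.

Take $Z=(f,g)$ from Proposition~\ref{prop:enter}. It is nonconstant on every fiber, so by compactness Lemma~\ref{lem:dither} applies for small $\delta$. Then $F_0=(f+\delta\sin(Ng),g)$ is good at time $t$, and $\cA(F_0)=\cA$. Starting from $F_0$, we can successively append constants, linear combinations, products and images under $P_\sigma$. The functions so obtained are dense in $\cA$, and any two of them occur in a common good tuple. Lemma~\ref{lem:memory}(b) completes the proof.
\end{proof}

It remains to convert small deviations into actual concentrations.

\begin{proof}[Proof of Theorem~\ref{thm:algebra}]
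Necessity follows from Lemma~\ref{lem:conserve}. For sufficiency, fix $t>0$ and consider states $\bY_n$ reachable at times $t_n\to t$. Let $\cN(t)$ be the set of limits of such sequences. Let $\cN_\infty(t)$ be the set of limits of sequences $\bY_n/M_n$ with $M_n\to\infty$. Both sets are closed. By Lemma~\ref{lem:fast}, $\cN_\infty(t)$ is invariant under the pulses \eqref{eq:pulse} and under the \emph{reaction} $\dot u=u^2v=-\dot v$. If $u>0$, the reaction takes $(u,v)$ to $(u+v,0)$ in infinite time.

\emph{Step 1: amplification.} Let $\Phi$ be the return map of the expanding loop. The estimates \eqref{eq:T2} and \eqref{eq:iter} hold for $\Phi$, without $P_h$ and $M^{-2}$. They show that the Koenigs limit $\Xi(z)=\lim_j\Phi^j(16^{-j}z)$ exists uniformly near $0$, and that $\Xi(z)=z+O(|z|^2)$. We claim that
\[
\be+\Xi(Z)\in\cN_\infty(t)\qquad\text{for all sufficiently small }Z\in\cR(t).
\]
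After passing to a subsequence and adding one loop with scalar $L$, we may assume in Definition~\ref{def:R} that $\delta_n=16^{-m_n}$ with integers $m_n$. Apply $m_n$ expanding loops, and fix $j$. By \eqref{eq:iter}, the deviation from $\be$ before the last $j$ loops is $16^{-j}(Z+O(16^{-j})+o(1))$. By \eqref{eq:T2}, the composition of the last $j$ loops has Lipschitz constant at most $C16^j$ on a ball of radius $c16^{-j}$, and it converges pointwise to $\Phi^j$. So the final deviation is within $C16^{-j}+o(1)$ of $\Phi^j(16^{-j}Z)$. Letting $n\to\infty$ and then $j\to\infty$ proves the claim.

\emph{Step 2: three levels.} Let $f\in\cA$ take values in $[0,1]$. None of the scalar functions constructed below depends on $f$. Apply Step 1 to $Z=(\eps_0f,0)$, with $\eps_0$ small, and react for an infinite time. We obtain $(w(f),0)\in\cN_\infty(t)$, where $w$ is continuous and positive, and $w(0)<w(\frac12)<w(1)$.

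A pulse gives $(\lambda w(f),1)$. Under the reaction, $\dot u=u^2(1+\lambda w-u)$. As $\lambda\to0$, the component $v$ therefore crosses any fixed level in $(0,1)$ at a time $(1+o(1))/(\lambda w)$. Fix $\eta\in(0,1)$, and stop when the trajectory with $f=\frac12$ has $v=\eta$. At that time, $v=1+o(1)$ for $f=0$ and $v=o(1)$ for $f=1$. Multiply $u$ by $\lambda$ and react for an infinite time. We obtain $(\beta(f),0)\in\cN_\infty(t)$, where $\beta:[0,1]\to(0,2]$ is continuous and
\[
\big(\beta(0),\beta(\tfrac12),\beta(1)\big)\to(1,\eta,0)\qquad\text{as }\lambda\to0.
\]

\emph{Step 3: return to bounded states.} Let $\bY_n/M_n\to(g,0)$ with $g>0$, and let $H,s>0$. Let the system evolve freely for a time $1/M_n$. Throughout this time, $u\ge cM_n$ and $(u+v)/M_n\to g$. By comparison, $v\to0$ uniformly at its end. Add $H$ to $v$ by a pulse, and evolve freely for a time $s/M_n^2$. Lemma~\ref{lem:fast}, applied to $(u/M_n,v)$, gives the limit $(g,He^{-sg^2})$. A last pulse multiplies $u$ by $H/M_n$. Thus $(Hg,He^{-sg^2})\in\cN(t)$.

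Take $g=\beta(f)$ and $s=\eta^{-3}$, and let $\lambda\to0$ and then $\eta\to0$. We obtain continuous maps $\Psi_j:[0,1]\to[0,2H]^2$ such that $\Psi_j(f)\in\cN(t)$ for all $f$ as above, and
\[
\Psi_j(0)\to(H,0),\qquad\Psi_j(\tfrac12)\to(0,0),\qquad\Psi_j(1)\to(0,H).
\]

\emph{Step 4: mixing the three values.} Let $\Theta=(\theta_1,\theta_2)\in\cA^2$ be nonnegative. Choose $H>2\norm\Theta$ and an active $\varphi\in\cA$. With $\chi(y)=\min\{1,\max\{y,0\}\}$, define
\[
f_\eps(\rho)=\tfrac12\chi\Big(\frac{\rho-\theta_1/H}{\eps}\Big)+\tfrac12\chi\Big(\frac{\rho-1+\theta_2/H}{\eps}\Big),\qquad\rho_N=2\operatorname{dist}(N\varphi,\mathbb Z).
\]
Then $f_\eps(\rho_N)\in\cA$. The average $\Theta_{j,\eps}=\int_0^1\Psi_j(f_\eps(\rho))\,d\rho$ tends uniformly to $\Theta$ as $j\to\infty$ and $\eps\to0$. For fixed $\tau>0$,
\begin{equation}\label{eq:weak}
P_\tau\Psi_j(f_\eps(\rho_N))\to P_\tau\Theta_{j,\eps}\quad\text{uniformly on }X\text{ as }N\to\infty.
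\end{equation}
To see this, approximate the integrand by trigonometric polynomials in $N\varphi$. By compactness of $X$, it suffices to show that $\int_\Om\psi\,e^{2\pi imN\varphi(k_N,\cdot)}dx\to0$ when $m\ne0$, $\psi\in L^1$ and $k_N\to k$. Since $\nabla\varphi(k,\cdot)\neq0$ almost everywhere, we may take $\psi$ smooth and compactly supported where this gradient does not vanish. One integration by parts then proves \eqref{eq:weak}.

Finally, take $t=T-\tau$, and extend by zero, up to time $T$, the controls that approximate $\Psi_j(f_\eps(\rho_N))\in\cN(t)$. By Duhamel's formula, the limit of the final states is within $C\tau$ of the left side of \eqref{eq:weak}, where $C$ depends only on $H,A,B$. Choosing first $\tau$, then $j$ and $\eps$, and then $N$, we approximate $\Theta$ at time $T$.
\end{proof}

\section{Heat algebras and symmetries}\label{sec:rigid}
Throughout this section, we assume \eqref{eq:H}, and $\sim$ is the relation defined by $\cA$.

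\begin{proposition}[Rigidity]\label{prop:rigid}
If $(k,x)\sim(k',x')$, there is $\iota\in G$ with $\iota x=x'$ and $k'\circ\iota=k$.
\end{proposition}

Fix $k,k'$, and use the notation of Lemma~\ref{lem:E}. Put $\cE=\cA_\cO\cap C^\infty(\overline\cO)$. For $h\in C^\infty(\overline\cO)$, Green's formula gives
\begin{equation}\label{eq:green}
P_th(y)-h(y)=\int_0^tP_s\Delta h(y)\,ds-\int_0^t\!\!\int_{\partial\cO}p_s(y,z)\,\partial_\nu h(z)\,d\sigma(z)\,ds.
\end{equation}
Hence $(P_th-h)/t\to\Delta h$ pointwise in $\cO$. By Lemma~\ref{lem:E}, $\cE$ is closed under $\Delta$, and by \eqref{eq:Gamma} it is closed under every $\Gamma_n$.

\begin{lemma}\label{lem:open}
Let $y\sim y'$, and let $z$ lie in the same copy of $\overline\Om$ as $y$. Then there is $z'\sim z$, in the same copy as $y'$, with $|y'-z'|\le C|y-z|$.
\end{lemma}
\begin{proof}
Suppose that the class of $z$ misses the closed ball of radius $R$ about $y'$ in the copy of $y'$. Choose $h\in\cA_\cO$ with $0\le h\le1$, $h(z)=1$, and $h=0$ on that ball. By \eqref{eq:gauss},
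\[
c_h\,e^{-4C|y-z|^2/t}\le t^{d/2}P_th(y)=t^{d/2}P_th(y')\le C'e^{-cR^2/t},
\]
with $c_h>0$. Letting $t\to0$ bounds $R$ by a fixed multiple of $|y-z|$.
\end{proof}

\begin{lemma}\label{lem:boundary}
No point of $\partial\cO$ is equivalent to a point of $\cO$.
\end{lemma}
\begin{proof}
Otherwise, by Lemma~\ref{lem:open}, there is a nonempty open set $U\subset\partial\cO$ of points equivalent to interior points. Let $h\in\cE$. By \eqref{eq:gauss}, the expression \eqref{eq:green} is $O(t)$ at an interior point, whereas it has size at least $c\sqrt t$ at a boundary point where $\partial_\nu h\ne0$. Therefore $\partial_\nu h=0$ on $U$. Shrinking $U$, we may assume that it is connected and that the space $\{\nabla h(y):h\in\cE\}\subset T_yU$ has constant dimension $m$.

Suppose that $m\ge1$. Choose $f_1,\dots,f_m\in\cE$ whose gradients form a basis of this space near a point of $U$. There we can write $\nabla\Gamma_1(f_i,f_j)=\sum_lC_{ij}^l\nabla f_l$ on $U$, with smooth coefficients. Solve the system
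\[
\dot x=\sum_ic_i\nabla f_i(x),\qquad\dot c_l=-\frac12\sum_{i,j}c_ic_jC^l_{ij}(x)
\]
on $U\times\R^m$, with $c(0)\neq0$. Then
\[
\ddot x=\sum_l\dot c_l\nabla f_l+\frac12\sum_{i,j}c_ic_j\nabla\Gamma_1(f_i,f_j)=0.
\]
So $U$ contains a line segment, contrary to \eqref{eq:H}.

Suppose that $m=0$, so that every $h\in\cE$ is constant on $U$ and has zero gradient there. The space $\cH$ is spanned by Neumann eigenfunctions. Since $k$ and $k'$ are nonconstant, one of these eigenfunctions, say $f$ with $-\Delta f=\lambda f$ and $\lambda>0$, is nonconstant on the copy containing $U$. Its value $c$ on $U$ is nonzero, by uniqueness in the Cauchy problem. Let $r$ be the distance to the boundary. The function $g=2(c-f)/(\lambda c)\in\cE$ satisfies $g=r^2+O(r^3)$ along $U$.

If $g=r^2+\alpha r^j+O(r^{j+1})$, with $j\ge3$ and $\alpha$ a function on $U$, then
\[
|\nabla g|^2-4g=4(j-1)\alpha r^j+O(r^{j+1}).
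\]
Subtracting multiples of this expression twice, we obtain $g\in\cE$ with $g=r^2+O(r^5)$. In terms of the principal curvatures $\kappa_i$, we have $\Delta r=-\sum_i\kappa_i/(1-r\kappa_i)$. Hence
\[
\Delta g=2-2r\sum_i\kappa_i-2r^2\sum_i\kappa_i^2+O(r^3).
\]
Since $\nabla\Delta g=0$ on $U$, we get $\sum_i\kappa_i=0$. Since $\Delta^2g$ is constant on $U$, so is $\sum_i\kappa_i^2$. If $d=2$, then $U$ is a segment. If $d=3$, then $U$ has constant principal curvatures, so it lies in a plane, a sphere or a circular cylinder. Its mean curvature is zero, so it is planar. Both cases contradict \eqref{eq:H}.
\end{proof}

A \emph{polynomial on $\cO$} is a pair $(q,q')$ of polynomials on $\R^d$, one for each copy. Let $\cP$ be the algebra of polynomials that belong to $\cA_\cO$. It is closed under $\Delta$ and $\Gamma_1$.

\begin{lemma}\label{lem:poly}
The algebra $\cP$ is dense in $\cA_\cO$. After a translation of each copy, it contains $(|x|^2,|x|^2)$.
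\end{lemma}
\begin{proof}
By Lemma~\ref{lem:boundary}, every compact subset of $\cO$ is separated from $\partial\cO$ by an element of $\cA_\cO$. Apply $P_t$ for small $t$ and compose with a smooth function. This gives a cutoff $\chi\in\cE\cap C_c^\infty(\cO)$ equal to $1$ near the compact set.

Let $\phi\in C_c^\infty(\cO)$. Since $E$ commutes with the Neumann Laplacian, $E\phi$ is smooth and $\Delta E\phi=E\Delta\phi$. Induction with \eqref{eq:Gamma} gives
\[
E\,\Gamma_n(\phi,h)=\Gamma_n(E\phi,h),\qquad h\in\cE.
\]
Let $p$ be a polynomial on $\cO$, and put $q=Ep$. For each cutoff $\chi$, we have $\chi q=E(\chi p)\in\cE$, so $q$ is smooth in $\cO$. Take cutoffs $\chi_0,\chi$ with $\chi=1$ near the support of $\chi_0$, and use $\phi=\chi p$, $h=\chi q$. We obtain
\[
\chi_0\Delta q=E(\chi_0\Delta p),\qquad\chi_0|\nabla^nq|^2=E\big(\chi_0\langle\nabla^np,\nabla^nq\rangle\big).
\]
Taking $n>\deg p$ shows that $q$ is a polynomial of degree at most $\deg p$. Since $E$ contracts the supremum norm, density follows from the Weierstrass theorem.

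For $p=|x|^2$, the same identities give $\Delta q=2d$ and $|\nabla^2q|^2=4d$. This is equality in the Cauchy--Schwarz inequality, so $\nabla^2q=2I$. On each copy, $\frac14|\nabla q|^2\in\cP$ is then the squared distance to a point.
\end{proof}

We make these translations. The \emph{rank} at a point is the dimension of the span of the gradients of the elements of $\cP$. Equivalent points have the same Gram matrices, hence the same rank. A point is \emph{regular} if its rank is maximal in its copy. Regular points form an open dense set.

\begin{lemma}\label{lem:orbit}
Let $x\sim x'$ be regular interior points of the first and second copies. There is a Euclidean isometry $\iota$ with $\iota x=x'$ and $q'\circ\iota=q$ for all $(q,q')\in\cP$.
\end{lemma}
\begin{proof}
Since $\Gamma_1(|z|^2,\cdot)=2z\cdot\nabla$, the algebra $\cP$ is spanned by homogeneous pairs. The common rank of $x$ and $x'$ is at least $1$.

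\emph{Rank $1$.} All gradients are radial, so the homogeneous pairs have the form $(c|z|^{2j},c'|z|^{2j})$. Since $|x|=|x'|\ne0$, we get $c=c'$. Any orthogonal map sending $x$ to $x'$ will do.

\emph{Rank $d$.} Choose $(f_i,f_i')\in\cP$, $1\le i\le d$, with independent gradients at $x$, hence also at $x'$. Then $f=(f_i)$ and $f'=(f_i')$ are analytic charts, and $f(x)=f'(x')$. If $\mathsf G$ is the matrix $(\Gamma_1(f_i,f_j))$, then
\[
\frac{\partial}{\partial f_i}=\sum_j(\mathsf G^{-1})_{ij}\,\Gamma_1(f_j,\cdot).
\]
So every derivative of $q\circ f^{-1}$ at $f(x)$ is a rational expression in the values at $x$ of elements of $\cP$. The same expression at $x'$ gives the corresponding derivative of $q'\circ f'^{-1}$. By analyticity, $\iota=f'^{-1}\circ f$ satisfies $q'\circ\iota=q$ near $x$. Applied to the entries of $\mathsf G$, this shows that $\iota$ preserves the metric. Hence $\iota$ extends to a Euclidean isometry, and the polynomial identities hold everywhere. This argument used only closure under $\Gamma_1$.

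\emph{Rank $2$ and $d=3$.} Work in one copy. Take a homogeneous element $q$ whose spherical gradient is nonzero on a small open subset of $\mathbb S^2$. Every element of $\cP$ has its gradient in the span of $z$ and $\nabla q$ there, so it is constant on the level arcs of $q$. This applies to $|\nabla_{\mathbb S^2}q|^2$ and $\Delta_{\mathbb S^2}q$, which are restrictions of elements of $\cP$. The level arcs are therefore parallel and have constant geodesic curvature, so they are arcs of coaxial circles. By homogeneity and analyticity, all elements of $\cP$ are invariant, in this copy, under rotations about their axis.

Rotate both copies so that the axis is the $z_3$-axis and $x,x'$ lie in the plane $\{z_2=0\}$. Along this plane the gradients are tangent to it. Hence the restrictions of $\cP$ are closed under the planar $\Gamma_1$ and have full rank at $x$. The previous case gives an isometry $\iota$ of the plane with $\iota x=x'$ and $q'\circ\iota=q$ there. It is linear because it preserves $|z|^2$.

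On the plane, the Laplacians of $\R^3$ and of the plane differ by $z_1^{-1}\partial_1$. Since $\iota$ intertwines both, we have
\[
\frac{\nabla q(z)\cdot\iota^{-1}e_1}{z\cdot\iota^{-1}e_1}=\frac{\nabla q(z)\cdot e_1}{z_1}
\]
for generic $z$ and all $q$. The gradients span the plane, so $\iota e_1=\pm e_1$, and thus $\iota e_3=\pm e_3$. Extend $\iota$ by $\iota e_2=e_2$. The polynomials $q'\circ\iota$ and $q$ are axisymmetric and agree on the plane, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let first $x,x'$ be regular interior points of the copies $\Om_1,\Om_2$, and take $\iota$ from Lemma~\ref{lem:orbit}. If $z\in\overline\Om_1$ and $\iota z\in\overline\Om_2$, then $z\sim\iota z$, by the density of $\cP$. By Lemma~\ref{lem:boundary}, $z$ is interior if and only if $\iota z$ is. So the nonempty set $\iota\Om_1\cap\Om_2$ is open and closed in both $\iota\Om_1$ and $\Om_2$, and $\iota\Om_1=\Om_2$. In the original coordinates, this means that $\iota\in G$. Since $\bY_0\in\cA^2$, we also have $k'\circ\iota=k$.

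For a general pair, choose a regular interior point $z$ near $x$. Lemmas~\ref{lem:open} and~\ref{lem:boundary} give an interior point $z'\sim z$ near $x'$. Move $z'$ slightly to a regular point, and use Lemma~\ref{lem:open} to move $z$ with it. Thus $(x,x')$ is a limit of equivalent regular interior pairs. The conclusion follows because $G$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The flow of \eqref{eq:GS} commutes with $G$, so \eqref{eq:equiv} is necessary. Conversely, assume \eqref{eq:equiv}, and let $(k,x)\sim(k',x')$. With $\iota$ from Proposition~\ref{prop:rigid},
\[
\Theta(k)(x)=\Theta(k'\circ\iota)(x)=\Theta(k')(\iota x)=\Theta(k')(x').
\]
Thus $\Theta\in\cA^2$, and Theorem~\ref{thm:algebra} applies. The statement about a single initial state is the case $\cK=\{Y_0\}$.
\end{proof}

\section{Consequences and special cases}\label{sec:remarks}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
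Assume that $\eps<1$, and put $I=\bigcup_{n\ge1}[n,n+2^{-n}\eps]$. The sets
\[
\cK_n=\{Y\in C_+:\ \norm Y_{W^{1,\infty}}\le n,\ \osc u+\osc v\ge1/n,\ \max u\ge1/n\}
\]
are compact and increasing. For every $Y_0\in\cY$, the uncontrolled solution at time $1$ lies in one of them.

Suppose that the control has been defined on $[0,n]$. Its flow from time $1$ to time $n$ maps $\cK_n$ onto a compact subset of $\cY$. The constant map $\Theta\equiv\overline Y$ satisfies \eqref{eq:equiv}. By Theorem~\ref{thm:main}, one control on $[n,n+2^{-n}\eps]$ brings this whole set as close to $\overline Y$ as we wish. Choose it so that the subsequent uncontrolled solutions stay within $e^{-n^2}$ of $\overline Y$ until time $n+1$. For each $Y_0\in\cY$, this bound holds on $[n,n+1]\setminus I$ for all large $n$.
\end{proof}

The bursts can be avoided after time $T$ if an arbitrarily small localized control is also allowed. Patel and Biswas \cite{PB26} add a source $h$, supported in a nonempty open set $\omega\subset\Om$, to the first equation of \eqref{eq:free}. For every steady state $\overline Y\ne(0,1)$ and every $\gamma>0$, they construct a bounded linear finite-rank feedback $h=K(Y-\overline Y)$ such that
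\[
\norm{Y(t)-\overline Y}_{H^1}\le Ce^{-\gamma t}\norm{Y(0)-\overline Y}_{H^1}
\]
whenever $\norm{Y(0)-\overline Y}_{H^1}$ is small. Uniform inputs remove this smallness condition.

\begin{proposition}
Assume \eqref{eq:H}. Let $\overline Y\ne(0,1)$ be a $G$-invariant steady state, let $\cK\subset\cY$ be compact, and let $T,\gamma,\eps>0$. There is a control $(a,b)$ on $[0,T]$ which, followed by the feedback above, gives
\[
\norm{Y(t)-\overline Y}_{H^1(\Om)}+\norm{h(t)}_{L^2(\omega)}\le\eps e^{-\gamma t}\qquad\text{for all }t\ge T,\ Y_0\in\cK.
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, we can bring $\cK$ arbitrarily close to $\overline Y$ in $L^\infty$ at time $T/2$. After an uncontrolled evolution on $[T/2,T]$, parabolic smoothing makes the distance arbitrarily small in $H^1$. The local result then applies.
\end{proof}

\begin{remark}[Both inputs are needed]
If $b\equiv0$, then $v\le\max\{1,\norm{v_0}\}$ for every $a$. If $a\equiv0$, then $\int_\Om u(T)\ge e^{-AT}\int_\Om u_0$ for every $b$. In either case, even some constant targets cannot be approached at time $T$.
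\end{remark}

\begin{remark}[One space dimension]
Let $\Om=(0,\pi)$ and $\cK=\{Y_0\}$. By Lemma~\ref{lem:E}, a heat algebra is the closed span of the functions $\cos nx$ that it contains. By the product formula for cosines, their indices form a subgroup of $\mathbb Z$. Let $m$ be the greatest common divisor of the indices $n\ge1$ that occur in the cosine series of $u_0$ or $v_0$. By Theorem~\ref{thm:algebra}, the closure of the reachable set at any time $T>0$ consists of the states in $C_+$ that are functions of $\cos mx$. It is all of $C_+$ exactly when $m=1$. For $m\ge3$, the restriction is not explained by the isometries of the interval, so Theorem~\ref{thm:main} does not extend to $d=1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under \eqref{eq:H}, two nonnegative functions of time suffice to approximate any pattern of the equal-diffusion Gray-Scott system that symmetry allows, in any time and from any nonconstant state containing some autocatalyst. The actuators need no spatial structure. The heterogeneity of the initial state and the shape of the domain supply it.

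Our construction passes through very large concentrations, and it gives no bound on the cost. It would be useful to know what remains attainable with bounded inputs and a long time. We also leave open the case of unequal diffusion coefficients, and whether the condition on line segments can be removed for smooth boundaries.

\end{document}
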